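# Perturbed Sparse Linear Programs Are Local: Graph Neural Networks of Size-Independent Depth for Every Bounded-Degree Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow message-passing graph neural networks (MPNNs) predict the solutions of linear optimization problems (LPs) well. Existing guarantees for the solution, however, deteriorate with the size or the conditioning of the instance. We show that a little noise in the costs and right-hand sides removes both dependencies. Take any LP with bounded matrix entries, a bounded number of nonzeros per row and column, and bounded primal and dual solutions. Leave the matrix unchanged, and add independent noise of magnitude $\sigma$ to the other data. The noise may be bounded and arbitrarily small. Then one ReLU MPNN with four features per node and $\varepsilon^{-C}$ layers recovers the optimal solution to mean error $\varepsilon$, and the optimal basis on all but an $\varepsilon$-fraction of the nodes. The exponent $C$ depends only on the degree and on $\sigma$. The result rests on a dimension-free error bound: every nearly optimal point is close to the optimum. We also show that $C=\exp(\Theta(1/\sigma))$ is the right order for MPNNs of any width, and that perturbing the costs alone does not suffice.

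## 1 INTRODUCTION

MPNNs are increasingly used as fast substitutes for LP solvers. They are trained to output the optimal solution or the optimal basis, usually with a number of layers that is fixed in advance and far smaller than the instance. This is puzzling, because the optimal value of a single variable can depend on every coefficient of the LP.

Chen et al. (2023) showed that MPNNs can approximate LP solutions on instances of a fixed size. Qian, Chételat and Morris (2024) gave an algorithmic explanation. For $n$ variables and $m$ constraints, $O(m)$ message-passing steps reproduce one iteration of an interior-point method (IPM), which gives a total depth of $O(m(n+m)\log(1/\varepsilon))$. They suggested that far fewer layers should suffice for approximate solutions, and their eight-layer networks bear this out on sparse instances.

Later work obtained small depth for the *objective value* or the *duality gap*. This leaves the prediction of the solution open. A point can be nearly optimal and still differ from the optimum in almost every coordinate, and the classical bounds that exclude this involve condition numbers that grow with the instance.

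We resolve the question for bounded-degree LPs with bounded solutions, in a smoothed model in which the adversary keeps complete control of the matrix.

1. After any independent smooth perturbation of the costs and right-hand sides, the mean distance to the optimum is at most a fixed power of the gap per node (Theorem 1). No dimension or condition number appears, and the graph is arbitrary.
2. Hence one small MPNN of depth $\mathrm{poly}(1/\varepsilon)$ predicts the solution and the basis at every size (Theorem 2).
3. The depth we obtain is doubly exponential in $1/\sigma$, and this is necessary (Theorem 3). If only the costs are perturbed, no size-independent depth exists (Proposition 4).

*In short, long-range dependence in a sparse, bounded LP does not survive noise in its costs and right-hand sides, and we determine how far it can reach.*

### 1.1 Additional related works

**MPNNs for LPs.** B. Li et al. (2024) unroll a primal–dual first-order method and inherit its guarantee on the gap. Q. Li et al. (2024, 2025) approximate the objective of packing and covering LPs in polylogarithmic depth, and in constant depth for sparse binary instances. Such results simulate distributed algorithms, e.g., that of Kuhn et al. (2006). They do not give a size-independent bound on the distance to the optimum.

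**Error bounds.** The distance to the optimum is classically controlled by Hoffman or sharpness constants (Hoffman, 1952; Applegate et al., 2023). For LPs with a dense random matrix, Xiong (2025) proves that a first-order method finds the optimal basis in a number of steps polynomial in the dimension. Brunsch et al. (2013) prove polynomial smoothed bounds for belief propagation on flows and matchings.

**Locality of optimal solutions.** Decay of sensitivity is known under strong convexity or uniform regularity (Rebeschini and Tatikonda, 2019; Shin et al., 2022). LPs generally have neither. The closest results to ours concern matchings with random weights. They include the asymptotic essential uniqueness of Aldous (2001), and locality on tree-like, subcubic or bipartite graphs (Gamarnik et al., 2006; Lam and Sen, 2025; Kang and Liu, 2026; arXiv:2612.23299). Theorem 1 is a quantitative essential uniqueness theorem for all bounded-degree matrices. It needs noise in the right-hand sides as well, so it does not contain those results.

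**Origin of the techniques.** We use the standard piecewise-linear parametrization of complementarity problems (Robinson, 1992). Slowly varying deformations that stay rigid around nearly tight constraints come from Mermin–Wagner-type arguments (Richthammer, 2007; Miłoś and Peled, 2015). Our counting of local modifications follows the style of the pattern theorem of Kesten (1963). The network is the extragradient method, with the analysis of Nemirovski (2004).

## 2 BACKGROUND

**Notation.** Let $N=n+m$. We write $(\cdot)_+$ and $(\cdot)_-$ for positive and negative parts, $\circ$ for the entrywise product, and $\mathrm{clip}(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$.

**Linear optimization problems.** We consider the primal–dual pair
$$\min\{c^\top x: Ax\ge b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c,\ y\ge 0\}.\tag{1}$$
The matrix $A\in[-1,1]^{m\times n}$ has at most $\Delta\ge2$ nonzeros in each row and column. For $z=(x,y)\in[0,1]^N$, put
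$$M=\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad F(z)=Mz+q,$$
and
$$\mathrm{gap}(z)=\max_{u\in[0,1]^N}F(z)^\top(z-u)=c^\top x-b^\top y+\|(b-Ax)_+\|_1+\|(A^\top y-c)_+\|_1 .$$
A *solution* is a point $z^*\in[0,1]^N$ of gap zero. One always exists. Its primal part minimizes
$$p(x)=c^\top x+\|(b-Ax)_+\|_1\quad\text{over }[0,1]^n .$$

Any optimal pair of (1) that lies in the cube is a solution. If an optimal pair lies in $[0,R]^N$, dividing $b$ and $c$ by $R$ moves it into the cube. So the setting covers LPs with hard constraints whenever their solutions are bounded.

For example, a covering LP with a $0/1$ matrix, no zero row, and $b,c$ with entries in $(0,1]$ needs no rescaling. Neither does its packing dual. This includes the bounded-degree relaxations of set cover, independent set and combinatorial auctions.

The *status* of node $i$ records whether $z_i^*=0$, $z_i^*\in(0,1)$ or $z_i^*=1$. The statuses describe the optimal basis.

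**Perturbation model.** Let $\sigma\in(0,1]$. A random variable is *$\sigma$-smooth* if it can be sampled by drawing a random interval $Q$ with $\mathbb E[2/|Q|]\le1/\sigma$ and then a uniform point of $Q$. Slicing the density horizontally shows that every unimodal density bounded by $1/(2\sigma)$ qualifies. Examples are any constant plus uniform noise on $[-\sigma,\sigma]$, or plus Gaussian noise of standard deviation $\sigma$.

An instance is *$\sigma$-perturbed* if $A$ is fixed and the entries of $b$ and $c$ are independent and $\sigma$-smooth. Its solution is almost surely unique (Lemma 5).

**Message-passing graph neural networks.** The graph $G$ has one node per variable and per constraint, and an edge of weight $A_{ji}$ for each nonzero entry. In each layer, every node updates its features from those of its neighbors and the edge weights. The tripartite representation of Qian et al. (2024) adds an objective node adjacent to all others. Our upper bound does not use that node, and our lower bounds allow it.

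## 3 PERTURBED LPs ARE LOCAL

**Theoretical results.** Our main result is an error bound that holds for all points of the cube at once. All proofs are in the appendix.

**Theorem 1.** *There is $C=\exp(O(\Delta^3\log\Delta/\sigma))$ such that, for every $\sigma$-perturbed instance of any size and every $\varepsilon\in(0,1/2]$,*
$$\mathbb E\ \sup_{z\in[0,1]^N}\Big(\|z-z^*\|_1-\varepsilon^{-C}\,\mathrm{gap}(z)\Big)\ \le\ \varepsilon N .$$

Taking $\varepsilon=\mu^{1/(C+1)}$ shows that any point $z$ of the cube, however it is computed from the data, satisfies
$$\mathbb E\,\mathrm{gap}(z)\le\mu N\quad\Longrightarrow\quad \mathbb E\|z-z^*\|_1\le2\mu^{1/(C+1)}N.\tag{2}$$

The idea of the proof is as follows. Suppose that $z^*+v$ is nearly optimal and far from $z^*$. Then $v$ is almost in the kernel of the optimal basis matrix, and almost no inequality obstructs the move along $v$. We condition on the basis. A volume comparison shows that the approximate kernel has small dimension, so there are few candidates for $v$.

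For a fixed candidate, we slide the solution along $v$ inside a small region until some inequality obstructs it. We taper the slide so slowly that the data stay within the range of the noise. Sliding preserves volume, and it can be done in linearly many disjoint regions. It is therefore exponentially unlikely that $v$ is almost unobstructed. The exponential rate does not depend on the gap, while the number of candidates shrinks with the gap, so a union bound applies.

**Implications of the theoretical results.** First, $\mathrm{gap}(x,y^*)=p(x)-p(x^*)$. A small objective gap and a small mean constraint violation thus force a prediction $x\in[0,1]^n$ to be close to $x^*$. These are the two kinds of error that Qian et al. (2024) report.

Second, a feasible IPM iterate in the cube with duality measure $\mu$ has gap $\mu N$. By (2), the value of $\mu$ at which such iterates reach the solution does not depend on the size.

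Third, the proof uses only the sparsity of $M$, the bound on its entries, and $v^\top Mv\ge0$. Theorem 1 therefore also holds for sparse convex quadratic programs, with the Hessian in the upper left block of $M$ and the gap defined by the maximum above.

## 4 MPNNs OF SIZE-INDEPENDENT DEPTH

Start from $z^{(0)}=\frac12\mathbf 1$ and compute
$$u^{(k)}=\mathrm{clip}\big(z^{(k)}-F(z^{(k)})/\Delta\big),\qquad z^{(k+1)}=\mathrm{clip}\big(z^{(k)}-F(u^{(k)})/\Delta\big),\qquad \hat z=\frac1T\sum_{k<T}u^{(k)}.\tag{3}$$
Node $i$ stores $q_i$, $z_i$, $u_i$ and a running sum. Each evaluation of $F$ is one edge-weighted sum over neighbors. So (3) is a ReLU MPNN with four features per node and $2T$ layers.

One more layer computes $\hat z_i-F_i(\hat z)$. We predict the status of $i$ according to whether this number is at most $0$, lies in $(0,1)$, or is at least $1$.

**Theorem 2.** *There is $C'=\exp(O(\Delta^3\log\Delta/\sigma))$ such that, for every $\varepsilon\in(0,1/2]$, the network (3) with a suitable depth of at most $\varepsilon^{-C'}$ has the following property. On every $\sigma$-perturbed instance of any size,*
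$$\mathbb E\|\hat z-z^*\|_1\le\varepsilon N,$$
*and the expected number of wrongly predicted statuses is at most $\varepsilon N$.*

In particular, the influence of distant data decays as a power law. On average over $i$, the value $z_i^*$ is determined up to $O(r^{-1/C'})$ by the data within distance $r$ of $i$.

## 5 LOWER BOUNDS

Two questions remain.

**Q1** Can a better MPNN avoid the doubly exponential dependence on $1/\sigma$?

**Q2** Is it enough to perturb the costs?

Both answers are negative. In the next two statements an MPNN may have any width and arbitrary message and update functions. It may also have an objective node whose states over all layers take $o(N)$ bits in total, as they do for fixed width and precision.

**Theorem 3 (Q1).** *Let $\sigma\le10^{-3}$. There is an infinite family of covering LPs with $\Delta=3$, with $b$ and $c$ perturbed by uniform noise on $[-\sigma,\sigma]$, on whose sufficiently large members every MPNN of depth at most $2^{2^{\lfloor1/(8\sigma)\rfloor}}$ has $\mathbb E\|\hat x-x^*\|_1\ge10^{-5}N$.*

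For fixed $\Delta\ge3$, the smallest exponent for which Theorem 2 holds is thus $\exp(\Theta(1/\sigma))$ as $\sigma\to0$, whichever architecture is used.

**Proposition 4 (Q2).** *Let $\sigma>0$ be sufficiently small and let $T$ be arbitrary. There is an infinite family of vertex cover LPs on cubic graphs, with $b=\mathbf 1$ and independent costs uniform on $[\frac12-\sigma,\frac12+\sigma]$, on whose sufficiently large members every MPNN of depth $T$ has $\mathbb E\|\hat x-x^*\|_1\ge n/4$.*

## 6 CONCLUSION

For sparse LPs with bounded solutions, the depth needed to predict the solution is governed by the degree, the accuracy and the noise in $b$ and $c$. It does not depend on the size or on the conditioning of the matrix. The guarantee concerns the mean error over nodes and says nothing about training. Its constants are very large, and Theorem 3 shows that they must be for worst-case matrices. It would be valuable to identify matrix families with small constants, and to allow unbounded degrees.

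## A Extended notation

We use three properties of $M$: it satisfies $v^\top Mv\ge0$, its entries lie in $[-1,1]$, and its support is symmetric with at most $\Delta$ entries per row. Its $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms are then at most $\Delta$. The closed neighborhood $\mathcal N[i]$ of a node has at most $\Gamma=\Delta+1$ elements.

Solutions are the fixed points of $z\mapsto\mathrm{clip}(z-F(z))$, and exist by Brouwer's theorem.

**Margins.** We sample $q$ by drawing a box $Q=\prod_iQ_i$ with independent sides and then a uniform point of $Q$. The *margin* $\mathrm{mg}_i$ is the distance from $q_i$ to the nearest endpoint of $Q_i$. The margins are independent, and
$$\Pr[\mathrm{mg}_i<t]\le\mathbb E[2t/|Q_i|]\le t/\sigma.\tag{4}$$

**Patterns.** A *pattern* is a vector $\pi\in\{0,*,1\}^N$. Its *basis* is $B=\{i:\pi_i=*\}$. Let $I_i$ be $[0,\infty)$, $[0,1]$ or $(-\infty,0]$ when $\pi_i$ is $0$, $*$ or $1$, respectively, and let $I=\prod_iI_i$. For $w\in I$ define
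$$z_i(w)=\begin{cases}w_i&i\in B\\ \pi_i&i\notin B,\end{cases}\qquad f_i(w)=\begin{cases}0&i\in B\\ w_i&i\notin B,\end{cases}\qquad \Phi_\pi(w)=f(w)-Mz(w).$$
A point $z$ is a solution for $q$ exactly when $z=z(w)$ and $q=\Phi_\pi(w)$ for some pair $(\pi,w)$. In that case $F(z)=f(w)$.

The map $\Phi_\pi$ is affine. Its linear part $L$ has columns $-Me_i$ for $i\in B$ and $e_i$ for $i\notin B$, so $|\det L|=|\det M_{BB}|$.

The *slack* $\mathrm{sl}_i$ is the distance from $w_i$ to the nearest endpoint of $I_i$. The pair $(\pi,w)$ is *regular* if all slacks are positive and $\det M_{BB}\neq0$. Finally, let
$$K_\pi=\{w\in I:\Phi_\pi(w)\in Q\}.$$

## B Missing proofs

### B.1 The optimal basis

**Lemma 5.** *Let $q=\Phi_\pi(w)$ and $z(w)+v\in[0,1]^N$. Then*
$$\sum_{i\notin B}\mathrm{sl}_i|v_i|+\sum_{i\in B}\mathrm{sl}_i|(Mv)_i|+\sum_{i\notin B}\mathrm{dist}\big(w_i+(Mv)_i,I_i\big)\le\mathrm{gap}(z(w)+v).\tag{5}$$
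*If $(\pi,w)$ is regular, it is the only pair that gives $q$. Almost surely $q$ comes from a regular pair, and conditionally on $(Q,\pi)$ the vector $w$ is uniform on $K_\pi$.*

*Proof.* Write $z=z(w)$, $f=f(w)$ and $f'=f+Mv$. Then
$$\mathrm{gap}(z+v)=f'^\top(z+v)+\|f'_-\|_1=f^\top v+v^\top Mv+\sum_i\big(z_i(f_i')_++(1-z_i)(f'_i)_-\big).$$
The term $f^\top v$ is the first sum in (5), and $v^\top Mv\ge0$. The summands with $i\in B$ dominate the second sum. Those with $i\notin B$ form the third.

If the pair is regular and $z+v$ is a solution, then (5) gives $v_{B^c}=0$ and $M_{BB}v_B=0$. Hence $v=0$. Since the slacks are positive, $z$ and $F(z)$ determine the pair.

The pairs that are not regular map into finitely many proper affine subspaces. The sets $\Phi_\pi(K_\pi)$ with $\det M_{BB}\ne0$ therefore partition $Q$ up to a null set. Each of these maps has constant Jacobian, which gives the last claim. ∎

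**Lemma 6.** *For every $i$ and $t>0$, we have $\Pr[\mathrm{sl}_i\le t]\le3\Gamma\sqrt t/\sigma$.*

*Proof.* We may assume $t\le1/4$. Fix $Q$, a value of $\pi_i$ and an endpoint of $I_i$. There are four choices for the last two together. Let $Y\subseteq Q$ be the set of $q$ that come from a regular pair with this value of $\pi_i$, with $w_i$ within $t$ of this endpoint, and with all margins on $\mathcal N[i]$ at least $\sqrt t$.

For an integer $0\le k\le t^{-1/2}$, move $w_i$ away from the endpoint by $kt$. The pair stays regular. The vector $q$ is translated by $\pm kt\,Le_i$, which is the same vector throughout $Y$, and it stays in $Q$. After the move, the distance from $w_i$ to the endpoint lies in $(kt,(k+1)t]$. The translates of $Y$ are therefore disjoint, so $\Pr[Y\mid Q]\le\sqrt t$.

With (4), this gives $\Pr[\mathrm{sl}_i\le t]\le4\sqrt t+\Gamma\sqrt t/\sigma\le3\Gamma\sqrt t/\sigma$. ∎

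For $\theta>0$, let $E_\theta$ be the span of the right singular vectors of $M_{BB}$ with singular value at most $\theta$.

**Lemma 7.** *We have $\mathbb E\dim E_\theta\le2\theta N/\sigma$.*

*Proof.* Fix $Q$ and let $\Psi_\pi(w)=\Phi_\pi(w)-\theta z(w)$. Suppose two regular pairs have the same image under these maps. With the obvious notation, $f-f'=(M+\theta\,\mathrm{Id})(z-z')$. The sign conditions give $(f-f')^\top(z-z')\le0$. Hence $z=z'$ and $f=f'$, and the pairs coincide.

So the sets $\Psi_\pi(K_\pi)$ with $\det M_{BB}\ne0$ are disjoint up to null sets. They lie in $Q-[0,\theta]^N$, and therefore
$$\sum_\pi\mathrm{vol}(K_\pi)\,|\det(M_{BB}+\theta\,\mathrm{Id})|\le\prod_i(|Q_i|+\theta).$$

Since $v^\top Mv\geq 0$, we have
$$(M_{BB}+\theta\,\mathrm{Id})^\top(M_{BB}+\theta\,\mathrm{Id})\succeq M_{BB}^\top M_{BB}+\theta^2\mathrm{Id}.$$
Each determinant in the sum is thus at least $2^{\dim E_\theta/2}|\det M_{BB}|$. Moreover, $\Pr[\pi\mid Q]=\mathrm{vol}(K_\pi)|\det M_{BB}|/\mathrm{vol}(Q)$. Dividing by $\mathrm{vol}(Q)$ and averaging over $Q$ gives
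$$\mathbb E\,2^{\dim E_\theta/2}\le\prod_i\mathbb E\big(1+\theta/|Q_i|\big)\le e^{\theta N/(2\sigma)}.$$
Jensen's inequality completes the proof. ∎

### B.2 A metric adapted to the noise

Let $a=\sigma/(4\Gamma^2)$, and call a node *tight* if its margin is less than $a$. Nodes are tight independently, each with probability at most $1/(4\Gamma^2)$.

Give an edge of $G$ length $0$ if it has a tight endpoint, and length $1$ otherwise. Let $\varrho$ be the resulting shortest-path pseudometric, and let $U(i,r)=\{j:\varrho(i,j)\le r\}$.

**Lemma 8.** *For an integer $r\ge0$ and $\gamma\in(0,1)$, let $D(r,\gamma)=\lceil(2\Gamma)^{r+1}(1+\ln(1/\gamma))\rceil$. Then $\Pr[|U(i,r)|>D(r,\gamma)]\le\gamma$.*

*Proof.* We explore the balls in stages, using a queue. Stage $0$ starts with $i$ in the queue. Stage $k+1$ starts with $U(i,k)$ and its neighbors in the queue, which is at most $\Gamma|U(i,k)|$ nodes.

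To process a node $j$, reveal whether each unrevealed node of $\mathcal N[j]$ is tight. For each newly revealed tight node, add to the queue the members of its closed neighborhood that have not yet appeared in this stage. When the queue of stage $k$ is empty, the nodes processed in that stage form $U(i,k)$.

Let $X$ be the number of nodes added in one step. For $0<\lambda\le1/(2\Gamma)$, conditionally on the past,
$$\mathbb E\,e^{2\lambda X}\le\Big(1+\frac{e^{2\lambda\Gamma}-1}{4\Gamma^2}\Big)^\Gamma\le e^\lambda .$$
So $\exp(\lambda\cdot\#\text{processed}+2\lambda\cdot\#\text{queued})$ is a supermartingale within each stage. It follows that
$$\mathbb E\,e^{\lambda|U(i,0)|}\le e^{2\lambda},\qquad \mathbb E\,e^{\lambda|U(i,k+1)|}\le\mathbb E\,e^{2\Gamma\lambda|U(i,k)|}.$$
By induction, $\mathbb E\exp\big(|U(i,r)|/(2\Gamma)^{r+1}\big)\le e$. Now apply Markov's inequality. ∎

### B.3 A fixed direction is obstructed

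Fix $\varepsilon\in(0,1/2]$ and define, in this order,
$$\ell=\lceil4\Delta/a\rceil,\quad r=\ell\lceil\log_2(1/\varepsilon)\rceil,\quad D_1=D(2r,\varepsilon/20),\quad\beta=\frac{\varepsilon}{2D_1},\quad D=D(2\ell,\beta/40),$$
$$t=\Big(\frac{\sigma\beta}{320\,\Gamma D}\Big)^2,\quad\tau=\frac{\varepsilon t}2,\quad H=\lceil3/\varepsilon\rceil(\Delta^2\ell)^D,\quad\alpha=\frac{\beta}{4e^2D^2H}.$$
None of these depends on $N$. Call an outcome *typical* if the following hold.

- **(T1)** At most $\varepsilon N/2$ nodes have $|U(i,2r)|>D_1$.
- **(T2)** At most $\beta N/4$ nodes have $|U(i,2\ell)|>D$.
- **(T3)** At most $\beta N/(8D)$ nodes have $\mathrm{mg}_i<t$ or $\mathrm{sl}_i<t$.

By (4), Lemmas 6 and 8, and Markov's inequality, each condition fails with probability at most $1/10$. For fixed $(Q,\pi)$, being typical is a property of $w\in K_\pi$.

For a vector $v$ supported on $B$, define its *displacement* $d$ by $d_i=v_i$ on $B$ and $d_i=(Mv)_i$ off $B$. Then $Ld$ equals $-M_{BB}v_B$ on $B$ and vanishes off $B$. Node $j$ *blocks $v$ at $w$* if $\mathrm{dist}(w_j+d_j,I_j)\ge\tau$.

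**Lemma 9.** *Fix $Q$ and $\pi$. Let $v\in[-1,1]^N$ be supported on $B$, with $\|v\|_1\ge2\varepsilon N$ and $\|M_{BB}v_B\|_1\le\alpha\tau N$. Suppose $J=\lfloor\alpha N\rfloor\ge1$. Let $Z$ be the set of typical $w\in K_\pi$ at which fewer than $J$ nodes block $v$. Then $\mathrm{vol}(Z)\le e^{-J}\mathrm{vol}(K_\pi)$.*

*Proof.* A *move* is a pair $(\chi,s)$. Here $\chi$ is a function from the nodes to $\{0,1/\ell,\dots,1\}$ whose support is nonempty, connected and of size at most $D$, and $s\in\frac12\mathbb Z\cap[0,1/\varepsilon]$. The move translates $w$ by $s\,\chi\circ d$. The set of moves does not depend on $w$.

A node lies in at most $\Delta^{2(k-1)}$ connected sets of size $k$, since each such set is traced by a walk of length $2(k-1)$ from that node. Hence a node lies in the support of at most $H$ moves.

Fix $w\in Z$ for the first three steps.

*Step 1: finding disjoint regions.* Call $i$ a *peak* if $|v_i|\ge\varepsilon$ and $|v_k|\le2|v_i|$ for all $k\in U(i,\ell)$. At least $\varepsilon N$ nodes have $|v_i|\ge\varepsilon$. From such a node that is not a peak, we can jump a distance of at most $\ell$ and more than double $|v_i|$. So we reach a peak within distance $r$.

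By (T1), at least $\varepsilon N/2$ of these starting nodes have $|U(i,2r)|\le D_1$. Starting nodes that reach the same peak are within distance $2r$ of each other. There are therefore at least $\beta N$ peaks.

Discard the peaks with $|U(i,2\ell)|>D$. By (T2), there are at most $\beta N/4$ of them.

Call $j$ *defective* if $\mathrm{mg}_j<t$, $\mathrm{sl}_j<t$ or $|(Ld)_j|>\tau$. There are at most $\beta N/(8D)+\alpha N\le\beta N/(4D)$ defective nodes. Each lies in $U(i,\ell)$ for at most $D$ remaining peaks $i$, because those peaks are within distance $2\ell$ of each other. Discard these peaks too.

At least $\beta N/2$ peaks remain. A greedy choice gives at least $\beta N/(2D)$ peaks whose balls $U(i,\ell)$ are pairwise disjoint, have size at most $D$, and contain no defective node.

*Step 2: sliding keeps the data in the box.* For a chosen peak $i$, let $\chi_j=(1-\varrho(i,j)/\ell)_+$. Its support is the connected set $U(i,\ell-1)$. The off-diagonal entries of $L$ lie in columns indexed by $B$, where $d=v$. Hence
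$$\big(L(\chi\circ d)\big)_j=\chi_j(Ld)_j-\sum_{k\neq j}M_{jk}(\chi_k-\chi_j)v_k.\tag{6}$$
This vanishes for $j\notin U(i,\ell)$.

Now let $j\in U(i,\ell)$, and multiply (6) by any $s$ with $0\le s\le1/|v_i|\le1/\varepsilon$.

- The first term has absolute value at most $\tau/\varepsilon=t/2\le\mathrm{mg}_j/2$.
- If $j$ is tight, then $\chi$ is constant on $\mathcal N[j]$, and the sum vanishes.
- If $j$ is not tight, every neighbor $k$ with $\chi_k\ne\chi_j$ lies in $U(i,\ell)$, so $|v_k|\le2|v_i|$. The sum then contributes at most $2\Delta/\ell\le a/2\le\mathrm{mg}_j/2$.

Thus $\Phi_\pi(w)+sL(\chi\circ d)\in Q$ for all such $s$.

*Step 3: sliding produces a blocking node.* Let $s^*$ be the largest $s$ with $w+s\,\chi\circ d\in I$. We have $s^*\le1/|v_i|$, because $\chi_i=1$, $d_i=v_i$ and $I_i=[0,1]$.

At $s^*$, some coordinate $j$ in the support of $\chi$ is at an endpoint of $I_j$, with $d_j$ pointing outward. It has traveled at least $\mathrm{sl}_j\ge t$, so $|d_j|\ge\varepsilon t=2\tau$.

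Take $s=\lfloor2s^*\rfloor/2$. After the move $(\chi,s)$, the point lies in $K_\pi$, and coordinate $j$ is within $|d_j|/2$ of that endpoint. So $j$ blocks $v$ at the new point.

Each such move changes $w$ and $\Phi_\pi(w)$ only inside its own ball. We may therefore apply any $J$ of them together. The result lies in $K_\pi$ and has at most $J+JD\le2JD$ blocking nodes, including one in the support of each applied move.

*Step 4: counting.* For a set $\mathcal T$ of $J$ moves, let $u_{\mathcal T}$ be the sum of their translations. Let $Z_{\mathcal T}$ be the set of $w\in Z$ such that $w+u_{\mathcal T}$ lies in $K_\pi$, has at most $2JD$ blocking nodes, and has one in the support of each move of $\mathcal T$.

By Steps 1–3 and the bound $\binom kJ\ge(k/J)^J$, every $w\in Z$ lies in at least $(\beta N/(2DJ))^J$ of the sets $Z_{\mathcal T}$.

Conversely, let $w'\in Z_{\mathcal T}+u_{\mathcal T}$. Then $\mathcal T$ consists of moves whose support contains a blocking node of $w'$, and there are at most $2JDH$ such moves. So $w'$ lies in at most $\binom{2JDH}J\le(2eDH)^J$ of the translated sets.

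Translations preserve volume, so
$$\mathrm{vol}(Z)\le\Big(\frac{4eD^2HJ}{\beta N}\Big)^J\mathrm{vol}(K_\pi)\le e^{-J}\mathrm{vol}(K_\pi).\qquad∎$$

### B.4 Proof of Theorem 1

Continue the list of constants with
$$\kappa=\frac{\alpha\tau}{8\Delta},\quad\theta=\frac{\alpha\sigma}{40\ln(5/\kappa)},\quad\eta=\Big(\frac{\kappa\theta}{8\Delta}\Big)^2,\quad t_0=\Big(\frac{\sigma\eta}{60\Gamma}\Big)^2,\quad\delta=\frac{\eta t_0}2 .$$
Then $\delta\le\eta\le\kappa\le\varepsilon$. By Lemmas 7 and 6, each of the following fails with probability at most $1/10$.

- **(T4)** $\dim E_\theta\le20\theta N/\sigma$.
- **(T5)** At most $\eta N/2$ nodes have $\mathrm{sl}_i\le t_0$.

**A net of directions.** Fix $(Q,\pi)$ satisfying (T4), a condition that depends only on $\pi$. Let $\mathcal V$ be the set of $v\in[-1,1]^N$ supported on $B$ with
$$\|v\|_1\ge2\varepsilon N,\qquad\|M_{BB}v_B\|_1\le2\Delta\eta N .$$
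Such a vector satisfies $\|M_{BB}v_B\|_2^2\le2\Delta^2\eta N$. Its Euclidean distance to $E_\theta$ is therefore at most $\Delta\sqrt{2\eta N}/\theta\le\kappa\sqrt N/4$.

Take a maximal $\kappa\sqrt N$-separated subset $\mathcal V_0\subseteq\mathcal V$. Its projections to $E_\theta$ are $\kappa\sqrt N/2$-separated and have norm at most $\sqrt N$. The usual volume bound gives
$$|\mathcal V_0|\le(5/\kappa)^{\dim E_\theta}\le e^{\alpha N/2}.$$
Every vector of $\mathcal V$ is within $\ell_1$-distance $\kappa N$ of $\mathcal V_0$.

Since $2\Delta\eta\le\alpha\tau$, Lemma 9 applies to each member of $\mathcal V_0$. By Lemma 5 and a union bound, the following event has probability at least $1/2-e^{\alpha N/2-J}$:

> (T1)–(T5) hold, and every member of $\mathcal V_0$ is blocked by at least $J$ nodes.

For $N\ge10/\alpha$, this probability is at least $1/3$.

**On this event, nearly optimal points are close.** Suppose that $z^*+v$ lies in the cube, $\mathrm{gap}(z^*+v)\le\delta N$ and $\|v\|_1>3\varepsilon N$. By (5) and (T5),
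$$\|v_{B^c}\|_1\le\frac{\delta N}{t_0}+\frac{\eta N}2=\eta N,\qquad\|(Mv)_B\|_1\le\frac{\delta N}{t_0}+\frac{\Delta\eta N}2\le\Delta\eta N.$$
So the restriction of $v$ to $B$ belongs to $\mathcal V$. Choose $v^0\in\mathcal V_0$ within $\ell_1$-distance $\kappa N$ of this restriction, and let $d^0$ be its displacement.

On $B$ we have $w_j+v_j\in I_j$. Off $B$ we use the third sum in (5). Together these give
$$\sum_j\mathrm{dist}(w_j+d^0_j,I_j)\le\kappa N+\delta N+\Delta(\kappa+\eta)N\le4\Delta\kappa N=\alpha\tau N/2 .$$
So at most $\alpha N/2<J$ nodes block $v^0$, a contradiction.

Define
$$X=\sup_{z\in[0,1]^N}\big(\|z-z^*\|_1-\mathrm{gap}(z)/\delta\big)\in[0,N].$$
Points with gap above $\delta N$ give negative values. We have thus shown that $\Pr[X\le3\varepsilon N]\ge1/3$ for every $\sigma$-perturbed instance with $N\ge10/\alpha$.

**All sizes.** Take any $\sigma$-perturbed instance and form the disjoint union of $k$ independent copies. The union is $\sigma$-perturbed, and its variable $X$ is the sum of $k$ independent copies of the original $X$. For all large $k$, their average is at most $3\varepsilon N$ with probability at least $1/3$. The law of large numbers gives $\mathbb EX\le3\varepsilon N$.

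**The exponent.** Let $\lambda=\ln(1/\varepsilon)$. The definitions give
$$\ln(1/\beta)=O(\ell\lambda\ln\Gamma),\qquad D\le\Gamma^{O(\ell)}\lambda,\qquad\ln H\le\Gamma^{O(\ell)}\lambda .$$
Each of $t,\tau,\alpha,\kappa,\theta,\eta,t_0,\delta$ is at least a fixed power of $\varepsilon\sigma\beta/(\Gamma DH)$. Hence $\ln(1/\delta)\le\Gamma^{O(\ell)}\lambda$, where $\ell=O(\Delta^3/\sigma)$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

### B.5 Proof of Theorem 2

The map $F$ is $\Delta$-Lipschitz. The extragradient inequality (Nemirovski, 2004, Lemma 3.1) therefore gives, for all $u\in[0,1]^N$,
$$F(u^{(k)})^\top(u^{(k)}-u)\le\tfrac\Delta2\big(\|z^{(k)}-u\|_2^2-\|z^{(k+1)}-u\|_2^2\big).$$
Sum over $k$, and use that $z\mapsto F(z)^\top(z-u)$ is convex. This yields $\mathrm{gap}(\hat z)\le\Delta N/(8T)$. By Theorem 1, for any $\varepsilon_1\le1/2$, the choice $T=\lceil\Delta\varepsilon_1^{-C-1}\rceil$ gives $\mathbb E\|\hat z-z^*\|_1\le2\varepsilon_1N$.

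The status rule is correct when applied to $z^*_i-F_i(z^*)$, and this number has distance $\mathrm{sl}_i$ from $\{0,1\}$. The map $z\mapsto z-F(z)$ is $\Gamma$-Lipschitz in $\ell_1$. By Lemma 6, for any $t_1>0$ the expected fraction of wrong statuses is at most
$$3\Gamma\sqrt{t_1}/\sigma+2\Gamma\varepsilon_1/t_1 .$$
Take $t_1=(\varepsilon\sigma/(6\Gamma))^2$ and $\varepsilon_1=\varepsilon t_1/(4\Gamma)$. Both claims follow, with $2T+1\le\varepsilon^{-C'}$. ∎

### B.6 Proofs of Theorem 3 and Proposition 4

**Removing the objective node.** It suffices to find one random instance on which every predictor that sees only the radius-$T$ neighborhood of each node errs by a constant factor more than claimed.

Indeed, take $k$ independent copies of that instance. If the states of the objective node are fixed to a given bit string, the network becomes such a predictor. Its errors on the copies are then independent and bounded. By Hoeffding's inequality, their sum falls a fixed fraction below its mean with probability $e^{-\Omega(k)}$. A union bound over the $2^{o(k)}$ strings completes the reduction.

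**Proof of Theorem 3.** Let $g=\lfloor1/(8\sigma)\rfloor$, $h=2^g$ and $W=2^h$. Choose a multiple $S$ of $4$ with
$$\frac{W}{2\cdot10^4\sigma^2}\le S\le\frac W{10^4\sigma^2}.$$
In particular, $S\ge50W$. Arrange the variables and constraints in $S$ layers, each indexed by $\{0,1\}^h$. Let $P_s$ average a vector over the two values of bit $s\bmod h$. Define
$$(Ax)_s=x_s+P_sx_{s-1}\quad(x_0=0),\qquad b=\tfrac12A\mathbf 1+\xi,\qquad c=\tfrac12A^\top\mathbf 1+\xi',$$
where $\xi$ and $\xi'$ are the uniform noise. This is a covering LP with $\Delta=3$. The vector $x^\circ=A^{-1}b$ is given by
$$x_s^\circ=\tfrac12\mathbf 1+\sum_{j=0}^{s-1}(-1)^jP_s\cdots P_{s-j+1}\,\xi_{s-j}.$$
Each entry of the $j$th term is, up to sign, an average of $2^{\min(j,h)}$ noise variables. We split the sum into three parts.

- The terms with $j<g$ contribute at most $g\sigma\le1/8$.
- For $g\le j<h$, the squared coefficients sum to at most $2/h$. By Hoeffding's inequality, these terms exceed $1/8$ in absolute value at a given entry with probability at most $2e^{-h/(256\sigma^2)}$. There are at most $4^h/\sigma^2$ entries, so the total probability is below $0.001$.
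- The terms with $j\ge h$, if there are any, sum to $\pm Y_{s-h}\mathbf 1$, where $Y_s=W^{-1}\sum_{s'\le s}(-1)^{s'}\mathbf 1^\top\xi_{s'}$. Kolmogorov's inequality gives $\Pr[\max_s|Y_s|>1/8]\le64S\sigma^2/(3W)<0.003$.

The same bounds hold for $y^\circ=A^{-\top}c$, with the layers reversed. With probability at least $0.99$, the point $(x^\circ,y^\circ)$ thus lies in $[1/8,7/8]^N$. It satisfies $F=0$, so it then equals $z^*$ and is optimal for (1).

Consider a variable $i$ in a layer $s>S/2$, and a predictor of radius at most $W\le S/50$. Its prediction $\hat x_i$ does not depend on the first $S/4$ layers. Hence $x_i^\circ-\hat x_i$ is $\pm Y_{S/4}$ plus an independent random variable.

The variable $Y_{S/4}$ is symmetric, has variance at least $1/(24\cdot10^4)$, and has fourth moment at most three times its squared variance. The Paley–Zygmund inequality gives $\Pr[|Y_{S/4}|\ge10^{-3}]\ge3/16$. By symmetry,
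$$\Pr\big[|x_i^*-\hat x_i|\ge10^{-3}\big]\ge3/32-0.01>0.08 .$$
There are $N/4$ such variables, so the expected error is at least $2\cdot10^{-5}N$. ∎

**Proof of Proposition 4.** There are an absolute constant $\zeta>0$ and arbitrarily large cubic bipartite graphs, with sides $V_1,V_2$ of size $k$, in which every set $U$ of at most $k$ vertices has at least $3\zeta|U|$ boundary edges. Bipartite Ramanujan graphs are an example (Marcus et al., 2015). Let $\sigma<\min(\zeta,1)/2$.

The vertex cover LP of a bipartite graph is integral, and its optimum is almost surely unique. It also minimizes $p$, because all costs are below $1$.

Let $V$ be a vertex cover. The sets $V\triangle V_1$ and $V\triangle V_2$ are complementary, so we may assume that $U=V\triangle V_1$ has at most $k$ elements. The boundary edges of $U$ are exactly the edges that $V$ covers twice. Counting incidences gives $|V|\ge k+\zeta|U|$. Therefore
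$$c(V)\ge c(V_1)+(\zeta/2-\sigma)|U| ,$$
and the optimum is the cheaper of the two sides.

A radius-$T$ neighborhood contains a bounded number of costs. By the central limit theorem, conditionally on these costs, each side is the cheaper one with probability tending uniformly to $1/2$ as $k\to\infty$. For large $k$, every radius-$T$ predictor thus has expected error at least $1/3$ at each variable. ∎
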